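\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator*{\argmin}{arg\,min}

\title[Round complexity under doubly uniform block sampling]{Tight round complexity of strongly convex resource sharing under doubly uniform block sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

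\begin{document}

\begin{abstract}
We consider the minimization of a sum of $p$ functions $G_i(x_i)$, each $1$-strongly convex, under the constraint $\sum_i x_i=b$, with a Lagrange multiplier of norm at most $R$. In each round, only a random nonempty set $B$ of agents, drawn independently of the past, may use their proximal oracles. Suppose that all sets of the same size are equally likely. We prove that, once $K$ exceeds a constant times $(p/\E|B|)\ln p$, the smallest distance to the solution that can be guaranteed with constant probability after $K$ rounds, in every dimension, is
\[
\frac RK\Big(p\sum_{r=1}^p\big(\E\min(|B|,r)\big)^{-2}\Big)^{1/2}
\]
up to absolute constants. The lower bound holds for every law of $B$ and for all randomized methods whose number of oracle calls does not grow with the dimension. The matching method economizes on rounds only and is not practical. It follows that the coefficient in the accelerated primal-dual rate of \citet{bilenne24} is of optimal order for the sampling used in that paper's experiments. It is too large by a factor of order $p^{1/4}$ for sets of size $\sqrt p$, and of order $\sqrt p$ for the worst law of the size.
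\end{abstract}

\maketitle

\section{Introduction}

Let $p\ge2$ agents share a resource $b\in\R^m$ by solving
\begin{equation}\label{P}\tag{P}
\min_{x_1,\dots,x_p\in\R^m}\ \sum_{i=1}^pG_i(x_i)\quad\text{subject to}\quad\sum_{i=1}^px_i=b,
\end{equation}
where $G_i$ is strongly convex, possibly nonsmooth, and accessible to agent $i$ only. In each round a random set $B$ of agents is active and communicates with a coordinator.

\citet{bilenne24} treats such problems with a block-coordinate version of the algorithm of \citet{chambolle11}, following \citet{malitsky17} and \citet{luke18}; see also \citet{staudigl22}. The constraint there is $\sum_iA_ix_i=b$, and \eqref{P} is the case $A_i=I$ of that paper's optimal transport application. The law of $B$ is arbitrary, and under strong convexity the distance to the solution decreases as $\alpha^{-1/2}/k$, where $\alpha$ is a stepsize parameter computed from the law of $B$. The order $1/k$ is known to be optimal for first-order methods under general linear constraints \citep{ouyang21}. We ask how far the coefficient $\alpha^{-1/2}$ can be improved.

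We answer this question, up to absolute constants, for all \emph{doubly uniform} samplings \citep{richtarik16}. In these, $|B|$ has an arbitrary law and $B$ is uniform given its size. The best coefficient is
\begin{equation}\label{Theta}
\Theta=\Big(p\sum_{r=1}^p\frac1{\beta_r^2}\Big)^{1/2},\qquad\text{where}\quad\beta_r=\E\min(|B|,r).
\end{equation}
All scales in this sum count. If $\Prob(|B|\ge r)=r^{-1/2}$, for example, each dyadic range of $r$ contributes about $p$ to $\Theta^2$, and $\Theta\asymp\sqrt{p\ln p}$. Sets of fixed size with about the same mean give $\Theta\asymp\sqrt p$. The logarithm is thus a cost of the fluctuations of $|B|$, and no method avoids it.

The dual of \eqref{P} is a smooth finite sum, and the closest earlier results concern finite sums. For one agent per round, tight bounds are due to \citet{woodworth16} and \citet{lan18}. For $r$ agents per round, the coefficient $\sqrt p+p/r$ is that of mini-batch Katyusha \citep{allenzhu18}. Upper bounds for general samplings are given by \citet{hanzely19} and \citet{qian21}. There are lower bounds for a fixed number of random participants \citep{fan22}, for a capped number of participants with similar Hessians \citep{wang26}, and for linear-span methods under coupling constraints \citep{yarmoshik24,li26}. These works do not determine the complexity for a general law of $|B|$.

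Our hard instance is a chain, as in \citet{nesterov04}, hidden by a random isometry, as in \citet{woodworth16}. The new element is a family of polytopes that carry links of all lengths at once and are invariant under projection onto what a method has learned. Our method minimizes the dual function over growing subspaces, an idea that goes back to \citet{nemirovski83}. The new element there is a leave-one-out analysis that shares the available progress among the scales without counting it twice.

\subsection*{Notation}
We write $[p]=\{1,\dots,p\}$, $e_i$ for the basis vectors of $\R^p$, $\ones$ for a vector of ones, and $\Pi_V$ for the orthogonal projection onto a subspace $V$. The convex conjugate of a function $g$ is $g^*$. For $x=(x_1,\dots,x_p)$ we put $\|x\|^2=\sum_i\|x_i\|^2$. The letter $C$ denotes an absolute constant that may change from line to line, and $\asymp$ means equality up to absolute constant factors.

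\section{Methods and main results}\label{sec:main}

We consider the following instances of \eqref{P}, where $R>0$ is given.

\begin{assumption}\label{ass}
Each $G_i:\R^m\to\R\cup\{+\infty\}$ is proper and lower semi-continuous, and $G_i-\frac12\|\cdot\|^2$ is convex. There are a feasible point $x^*$ and a vector $y^*$ such that $\|y^*\|\le R$ and $y^*\in\partial G_i(x_i^*)$ for all $i$.
\end{assumption}

Then $x^*$ is the unique solution. The active sets $B^1,B^2,\dots$ are independent copies of a nonempty random set $B\subset[p]$, which we call the sampling. By \eqref{Theta}, we have $\beta_1=1$ and $0\le\beta_{r+1}-\beta_r\le1$, and $r/\beta_r$ is nondecreasing. In particular $\Theta^2\ge p$. We set
\[
\pi=\beta_p/p,\qquad T=\lceil1/\pi\rceil\le p,
\]
so that $T$ is the number of rounds in an epoch.

A \emph{call} of agent $i$ at $(y,\tau)\in\R^m\times[0,\infty)$ returns the point
\[
x_i(y,\tau)=\argmin_x\Big\{G_i(x)+\frac\tau2\|x\|^2-\inner yx\Big\}
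\]
and the value of $G_i$ there. This covers proximal steps with any center and any scalar stepsize, as well as the best response $x_i(y)=x_i(y,0)$. A \emph{$(K,Q)$-method} knows $b$, $R$ and the law of $B$, and runs for $K$ rounds. In round $k$, each agent of $B^k$ makes at most $Q$ successive calls. Each call is a measurable function of a random seed, of $B^1,\dots,B^k$, of all answers obtained in earlier rounds, and of the agent's own earlier answers in round $k$. The output $\hat x$ is a measurable function of the seed, the active sets and all the answers. No linear-span condition is imposed.

\subsection*{Lower bound}
The first result does not require a doubly uniform sampling.

\begin{theorem}[Lower bound]\label{thm:lower}
Fix any sampling, $R>0$, and integers $K\ge T$ and $Q\ge1$. There are a dimension $m$ and a random instance satisfying Assumption~\ref{ass}, independent of the active sets, on which every $(K,Q)$-method has
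\[
\|\hat x-x^*\|\ge\frac{\Theta R}{6400\,K}
\]
with probability at least $3/4$.
\end{theorem}

\subsection*{A matching method}
Let
\[
F(y)=\sum_{i=1}^pG_i^*(y)-\inner by+\frac{\|y\|^2}{2K^2},\qquad\eta=\frac R{K^3}.
\]
An \emph{activation} is a pair $(s,i)$ made of a round and an agent. To every finite set $\cA$ of activations we attach a subspace $V(\cA)\subset\R^m$ and a finite set $\cN(\cA)$, recursively. We put $V(\emptyset)=\spn\{b,x_1(0),\dots,x_p(0)\}$ and
\[
V(\cA)=V(\emptyset)+\spn\big\{x_i(y):(s,i)\in\cA,\ \cA'\subset\cA_{<s},\ y\in\cN(\cA')\big\},
\]
where $\cA_{<s}$ consists of the activations in $\cA$ from rounds before $s$. The set $\cN(\cA)$ is an $\eta$-net of $\{y\in V(\cA):\|y\|\le\sqrt pKR\}$, chosen by a fixed rule, with at most $(1+2\sqrt pK^4)^{\dim V(\cA)}$ points. For a given instance, $V(\cA)$ depends only on $\cA$ and grows with $\cA$.

\medskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
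\textbf{Algorithm 1} (exhaustive subspace search, $4K$ rounds).
\begin{enumerate}[1.]
\item During $K$ rounds, every active agent reports $x_i(0)$.
\item Number the next rounds $s=1,\dots,2K$. In round $s$, every active agent reports $x_i(y)$ for all $y\in\cN(\cA')$ and all subsets $\cA'$ of $\{(s',j):1\le s'<s,\ j\in B^{s'}\}$.
\item Let $\cA$ be the set of all activations of phase 2. During $K$ rounds, every active agent reports $x_i(y)$ and $G_i^*(y)=\inner y{x_i(y)}-G_i(x_i(y))$ for all $y\in\cN(\cA)$.
\end{enumerate}
Output $\hat x=(x_i(\hat y))_{i}$, where $\hat y$ minimizes $F$ on $\cN(\cA)$. If some agent is never active in phase 1, or never active in phase 3, output $0$.
\end{minipage}}
\medskip

By induction, the dimensions of the subspaces and the sizes of the nets are bounded in terms of $p$ and $K$ alone. Hence Algorithm~1 is a $(4K,Q)$-method with $Q$ independent of $m$. It does not use the law of $B$.

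\begin{theorem}[Upper bound]\label{thm:upper}
There is an absolute constant $C$ with the following property. If the sampling is doubly uniform and $K\ge CT\ln p$, then on every instance satisfying Assumption~\ref{ass}, Algorithm~1 has $\|\hat x-x^*\|\le C\Theta R/K$ with probability at least $3/4$.
\end{theorem}

Let $\varepsilon_K$ be the infimum of the accuracies that, for some $Q$ and in every dimension, a $(K,Q)$-method reaches on all instances with probability at least $1/2$. For doubly uniform samplings, the two theorems give
\[
\varepsilon_K\asymp\frac{\Theta R}K\qquad\text{for all }K\ge CT\ln p.
\]
In this range they also show that, up to a constant, no sampling is better than the doubly uniform one with the same law of $|B|$.

The bound on $Q$ in Algorithm~1 is a tower of exponentials. The role of Theorem~\ref{thm:upper} is to show that Theorem~\ref{thm:lower} is sharp. We do not know whether $\Theta$ can be attained for every law of $|B|$ with a small $Q$.

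\section{Analysis of the hard instance}\label{sec:lower}

The instance is a chain of $N=100K$ sites, with links of lengths $d_r$ and weights $\nu_r$:
\[
d_r=\lceil r/\beta_r\rceil\quad(r\in[p]),\qquad\nu_r=\frac1{r(r+1)}\quad(r<p),\qquad\nu_p=\frac1p.
\]
Thus $1=d_1\le\dots\le d_p=T$ and $d_r\le2r/\beta_r$. For an integer $0\le a<T$, called an \emph{age}, put
\[
\rho(a)=\min\{r:d_r>a\},\qquad\mu(a)=\sum_{r\ge\rho(a)}\nu_rd_r,
\]
and put $\rho(a)=\infty$ for $T\le a\le\infty$. Then
\begin{equation}\label{D}
D:=\sum_{a=0}^{T-1}\mu(a)=\sum_{r=1}^p\nu_rd_r^2\ge\frac{\Theta^2}{2p}.
\end{equation}

\subsection{One site}
Let $E$ be the space of pairs $x=(w,\theta)\in\R^p\times\R^{p-1}$, with
\[
\|x\|^2=\sum_{j=1}^pw_j^2+\sum_{r<p}\nu_r\theta_r^2 .
\]
We use the convention $\theta_p=\sum_jw_j$. Let $v_j=(e_j,\ones)$ and $\xi_i=(e_i-\ones/p,0)$. For $U\subset[p]$ and $i,\rho\in[p]$, define the subspace
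\[
E(U,\rho)=\{x:w_j=0\text{ for }j\notin U,\ \theta_\rho=\dots=\theta_p\},
\]
and let $Z_i(\rho)$ be the polytope of all $x\in E$ such that
\begin{equation}\label{polytope}
\begin{gathered}
w\le e_i,\qquad0\le\theta_1\le\dots\le\theta_p,\qquad\theta_r=0\ \text{ for }r<\rho,\\
\inner x{v_j}\ge\delta_{ij}-1/p\ \text{ for }j\in[p],
\end{gathered}
\end{equation}
where $\delta_{ij}$ is the Kronecker symbol. Set also $E(U,\infty)=E$ and $Z_i(\infty)=\{\xi_i\}$. The subspace $E(U,\rho)$ grows with $U$ and with $\rho$, and $\xi_i\in Z_i(\rho)$ for every $\rho$.

\begin{lemma}\label{lem:site}
Let $i\in U$, $\rho_0\in[p]$, $\rho\in[p]\cup\{\infty\}$ and $x=(w,\theta)\in Z_i(\rho)$. The projection $x'=(w',\theta')$ of $x$ onto $E(U,\rho_0)$ belongs to $Z_i(\min(\rho,\rho_0))$. Moreover:
\begin{enumerate}[(i)]
\item if $\rho\le\rho_0$, then $\theta'_\rho\ge\theta_\rho$;
\item if $\rho\ge\rho_0$ and $|U|\le\lceil\rho_0/2\rceil$, then $\theta'_{\rho_0}\ge1/4$.
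\end{enumerate}
\end{lemma}

\begin{proof}
Put $u=|U|$, $w_U=\sum_{j\in U}w_j$, and
\[
\kappa=\sum_{\rho_0\le r<p}\nu_r=\frac1{\rho_0}-\frac1p,\qquad\sigma=\sum_{\rho_0\le r<p}\nu_r\theta_r.
\]
We have $\theta'_r=\theta_r$ for $r<\rho_0$. Let $t=\sum_{j\in U}w'_j$ be the common value of the other $\theta'_r$. The optimality conditions of the projection give
\[
w'_j=w_j-(\kappa t-\sigma)\quad(j\in U),\qquad t=\frac{w_U+u\sigma}{1+u\kappa}.
\]
Since $w_j\le0$ outside $U$, we have $w_U\ge\theta_p$. Also $\sigma\le\kappa\theta_p$. Hence $\kappa t-\sigma=(\kappa w_U-\sigma)/(1+u\kappa)\ge0$, and $w'\le e_i$.

Next, $t$ is a weighted average of $w_U$ and of the $\theta_r$ with $\rho_0\le r<p$. So $t\ge\theta_{\rho_0}$, which gives the conditions on $\theta'$ in \eqref{polytope}, and (i). For $j\in U$ we have $v_j\in E(U,\rho_0)$, so $\inner{x'}{v_j}=\inner x{v_j}$. For $j\notin U$ we have $j\ne i$ and $\inner{x'}{v_j}=\sum_{r<p}\nu_r\theta'_r\ge0$. This proves the first claim.

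In case (ii), $\theta'_r=0$ for $r<\rho_0$. Summing the last inequality of \eqref{polytope} for $x'$ over $j\in U$ gives $t(1-u/p+u/\rho_0)\ge1-u/p$. As $u/p\le2/3$ and $u/\rho_0\le1$, we get $t\ge1/4$.
\end{proof}

\subsection{The chain}
Let $\cH=E^N$, and write $x^{(\ell)}=(w^{(\ell)},\theta^{(\ell)})$ for the component of $x\in\cH$ at site $\ell$. For $T\le n\le N$, let $X_{i,n}$ be the polytope of all $x\in\cH$ such that
\begin{gather}
x^{(\ell)}\in Z_i(\rho(n-\ell))\ \text{ for }\ell\le n,\qquad x^{(\ell)}=0\ \text{ for }\ell>n,\label{sites}\\
\sum_{a=0}^{T-1}\mu(a)\,\theta^{(n-a)}_{\rho(a)}\ge\frac D8.\label{aggregate}
\end{gather}
Let $\bar x_i=(\xi_i,\dots,\xi_i)$ and $X_{i,\infty}=\{\bar x_i\}$, and let $X_i$ be the convex hull of all the $X_{i,n}$, including $n=\infty$. Note that $\sum_i\bar x_i=0$.

For $T\le n\le N$ and a family $U=(U_\ell)_{\ell\le n}$ of subsets of $[p]$, define
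\[
W(n,U)=\prod_{\ell=1}^nE(U_\ell,\rho(n-\ell))\times\{0\}^{N-n}.
\]
We say that $W(n,U)$ is \emph{safe for $i$} if $i\in U_\ell$ for all $\ell\le n$, and the ages $a$ with $|U_{n-a}|\le\lceil\rho(a)/2\rceil$ have total $\mu$-weight at least $D/2$. Only half of the weight has to be protected. This is what allows a large active set to overcome some scales without overcoming the chain.

\begin{lemma}\label{lem:invariance}
If $W$ is safe for $i$, then $\Pi_WX_i\subset X_i$.
\end{lemma}

\begin{proof}
Let $W=W(n_0,U)$ and $x\in X_{i,n}$. We show that $\Pi_Wx\in X_{i,\min(n,n_0)}$. The projection acts site by site. It is zero for $\ell>n_0$, it is the identity for $\ell\le n_0-T$, and it keeps zero components equal to zero. At the other sites Lemma~\ref{lem:site} applies. This gives \eqref{sites}. If $n<n_0$, no term of \eqref{aggregate} decreases, by part (i) of that lemma. If $n\ge n_0$, part (ii) shows that the sum in \eqref{aggregate}, written for $n_0$, is at least $\frac14\cdot\frac D2$.
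\end{proof}

Let $Y\in\cH$ have the component $((d_p/p)\ones,(d_r)_{r<p})$ at every site. Then
\[
\inner Yx=\sum_{\ell=1}^N\sum_{r=1}^p\nu_rd_r\theta_r^{(\ell)},\qquad\|Y\|^2=ND.
\]
Put $\bar y=-(16N/D)Y$. By \eqref{D},
\begin{equation}\label{ybar}
\|\bar y\|^2=\frac{256N^3}D\le\frac{512\,pN^3}{\Theta^2}.
\end{equation}
Let $x\in X_{i,n}$ with $n$ finite. The monotonicity of $\theta$ and \eqref{aggregate} give $\inner Yx\ge D/8$. At every site we have $w_i\ge\theta_p\ge0$, so that $\inner{\xi_i}{x^{(\ell)}}=w_i-\theta_p/p\ge0$. Since $\inner Y{\bar x_i}=0$ and $\|\bar x_i\|^2\le N$, we obtain
\begin{equation}\label{margin}
\inner{\bar y-\bar x_i}{\bar x_i-x}\ge2N-N=N.
\end{equation}

\subsection{Progress along the chain}
We now attach safe subspaces to the active sets. Put $n_0=T$. Given $n_0,\dots,n_{k-1}$, let
\[
U^k_\ell=\bigcup\{B^s:1\le s<k,\ n_s\ge\ell\}\qquad(\ell\ge1).
\]
Call an age $a$ \emph{crowded} at $(k,n)$ if $|U^k_{n-a}|\ge\rho(a)/2$. Let $n_k$ be the least $n\ge n_{k-1}$ for which the crowded ages have total $\mu$-weight at most $D/2$. It exists, because no age is crowded when $n=n_{k-1}+T$.

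If $n_k\le N$, the subspace
\[
W_{k,i}=W\big(n_k,(U^k_\ell\cup\{i\})_{\ell\le n_k}\big)
\]
is safe for $i$, since $|U|<\rho/2$ implies $|U|+1\le\lceil\rho/2\rceil$. By the monotonicity of $E(U,\rho)$,
\begin{equation}\label{nested}
W_{s,j}\subset W_{k,i}\qquad\text{for }s<k\text{ and }j\in B^s.
\end{equation}

\begin{lemma}\label{lem:speed}
We have $\E[n_K-T]\le8K$.
\end{lemma}

\begin{proof}
Let $T\le n<n_K$, and take $k$ with $n_{k-1}\le n<n_k$. The ages crowded at $(k,n)$ have weight more than $D/2$, and each of them satisfies
\[
\sum_{1\le s\le K:\ n-a\le n_s\le n}\min(|B^s|,\rho(a))\ge\frac{\rho(a)}2.
\]
Multiply by $2\mu(a)/\rho(a)$ and sum over $a$ and $n$. For given $a$ and $s$, at most $a+1$ values of $n$ occur. Hence
\[
\frac D2(n_K-T)\le\sum_{a=0}^{T-1}\mu(a)\frac{2(a+1)}{\rho(a)}\sum_{s=1}^K\min(|B^s|,\rho(a)).
\]
As $a+1\le d_{\rho(a)}\le2\rho(a)/\beta_{\rho(a)}$, the right-hand side has expectation at most $4KD$.
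\end{proof}

\subsection{Calls outside the safe subspaces}\label{sec:robust}
A general method can make calls with a small component orthogonal to $W_{k,i}$, and we need the answer to ignore this component exactly. We use the following special case of a theorem of \citet{gunturk19}, with a proof for completeness.

\begin{lemma}\label{lem:length}
For every finite family of subspaces of a Euclidean space, there is a constant $L$ such that every path $x_0,\dots,x_n$ obtained by successive projections onto members of the family has length at most $L(\|x_0\|^2-\|x_n\|^2)^{1/2}$.
\end{lemma}

\begin{proof}
We use induction on the size of the family, the empty family being trivial. Let $L'$ be valid for all proper subfamilies. The component in the intersection of the subspaces never moves, so we may assume that this intersection is $\{0\}$. Then $\max_W\dist(x,W)\ge c\|x\|$ for some $c>0$.

Cut the path into minimal consecutive pieces that use every subspace, followed by a remainder that does not. A piece from $x$ to $x'$ uses a proper subfamily before its last step, so its length is at most $(L'+1)(\|x\|^2-\|x'\|^2)^{1/2}$. It visits every subspace, so its length is at least $c\|x\|$. Hence $\|x'\|\le q\|x\|$ for a fixed $q<1$, and the whole path has length at most $(L'+1)\|x_0\|/(1-q)$. If there is at least one piece, then $\|x_0\|^2-\|x_n\|^2\ge(1-q^2)\|x_0\|^2$, and the claim follows. Otherwise $L'$ applies.
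\end{proof}

For $x\in\cH$, let $\psi(x)$ be the supremum of the lengths of such paths from $x$, for the family of all subspaces $W(n,U)$. It is a supremum of seminorms, and it is finite by Lemma~\ref{lem:length}. So $\psi$ is a seminorm, and for every $W$ in the family,
\begin{equation}\label{psi}
\psi(x)\ge\|x-\Pi_Wx\|+\psi(\Pi_Wx).
\end{equation}
Fix $\delta>0$ such that $\delta\psi(\bar x_i-x)\le N$ for all $i$ and all $x\in X_i$, and define
\[
h_i(\zeta)=\max_{x\in X_i}\{\inner\zeta x-\delta\psi(x)\}\qquad(\zeta\in\cH).
\]
For $\zeta_i=\bar y-\bar x_i$, the maximum is attained at $\bar x_i$. Indeed, any $x\in X_i$ is $(1-t)\bar x_i+tx'$, where $t\in[0,1]$ and $x'\in X_i$ satisfies \eqref{margin}. Therefore $\inner{\zeta_i}{\bar x_i-x}\ge tN\ge\delta\psi(\bar x_i)-\delta\psi(x)$.

Let $\Lambda=1+\max_i\max_{x\in X_i}\|x\|$, and fix $M>0$ with $\Lambda\|\zeta_i\|-M<h_i(\zeta_i)$ for all $i$. For a linear isometry $O:\cH\to\R^m$, define
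\begin{equation}\label{instance}
\varphi_i(z)=\max\{h_i(O^\top z),\ \Lambda\|z\|-M\},\qquad G_i=\varphi_i^*+\tfrac12\|\cdot\|^2,\qquad b=0.
\end{equation}
The radial term is the usual device against very large calls. We have $O\bar x_i\in\partial\varphi_i(O\zeta_i)$, that is, $O\bar y\in\partial G_i(O\bar x_i)$. Thus \eqref{instance} satisfies Assumption~\ref{ass} with $x_i^*=O\bar x_i$ and $R=\|\bar y\|$.

For a subspace $W$, define $\varphi_i^W$ and $G_i^W$ as in \eqref{instance}, with $h_i(\Pi_WO^\top z)$ in place of $h_i(O^\top z)$. These functions depend on $O$ only through its restriction $O|_W$.

\begin{lemma}\label{lem:truncation}
Let $W$ be safe for $i$. Let $x$ be the point returned by a call of $G_i^W$ at $(y,\tau)$, and put $z=y-(1+\tau)x$. If $\|z\|>M$ or $\dist(O^\top z,W)<\delta$, then $G_i$ returns the same point and the same value.
\end{lemma}

\begin{proof}
Suppose that $\dist(\zeta,W)\le\delta$. By \eqref{psi}, replacing a point of $X_i$ by its projection onto $W$ does not decrease the function maximized in $h_i(\zeta)$. By Lemma~\ref{lem:invariance}, the maximum can then be restricted to $X_i\cap W$. The same is true for $\Pi_W\zeta$, and hence $h_i(\zeta)=h_i(\Pi_W\zeta)$. Moreover $h_i\le(\Lambda-1)\|\cdot\|$, so both $\varphi_i$ and $\varphi_i^W$ equal the radial term where the norm exceeds $M$.

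In both cases, therefore, $\varphi_i=\varphi_i^W$ near $z$. The answer of $G_i$ is characterized by $x\in\partial\varphi_i(y-(1+\tau)x)$, and its value is $\inner zx-\varphi_i(z)+\frac12\|x\|^2$. The same holds for $G_i^W$ with $\varphi_i^W$, and the lemma follows.
\end{proof}

The proof of Theorem~\ref{thm:lower} is completed in the Appendix.

\section{Convergence analysis}\label{sec:upper}

In this section the sampling is doubly uniform, and we study phase 2 of Algorithm~1.

\subsection{Properties of $F$}
Each $G_i^*$ is convex, with $1$-Lipschitz gradient $x_i(\cdot)$. So $\nabla F$ is $2p$-Lipschitz, and the standard inequality for smooth convex functions gives
\begin{equation}\label{bregman}
\max\Big\{\frac12\sum_i\|x_i(y)-x_i(q)\|^2,\ \frac{\|\nabla F(y)-\nabla F(q)\|^2}{4p}\Big\}\le F(y)-F(q)
\end{equation}
whenever $q$ minimizes $F$ on a subspace that contains $y$. The function $F_0=F-\|\cdot\|^2/(2K^2)$ is minimized at $y^*$, and $F_0(0)-F_0(y^*)\le pR^2/2$. It follows that the minimizer $y^\circ$ of $F$ satisfies
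\[
\|y^\circ\|\le R,\qquad F(0)-F(y^\circ)\le pR^2/2,
\]
and that the minimizer of $F$ on any subspace has norm at most $\sqrt pKR$.

\subsection{Tickets}
We group rounds $2s-1$ and $2s$ into \emph{step} $s$, for $s=1,\dots,K$. Given its size, $B^{2s}$ can be generated by drawing $|B^{2s}|$ independent uniform agents and then adding uniformly chosen new agents until the size is reached. We call the $n$th draw the \emph{ticket} $t=(s,n)$. It has an agent $I_t$ and provides the activation $(2s,I_t)$.

The analysis takes tickets into account with a delay, so as to spread large sets over time. Let $L=\max(0,\lfloor\log_2\beta_p\rfloor-2)$, $r_{-1}=0$, $r_0=1$, and
\[
r_l=\min\{r:\beta_r\ge2^{l+2}\}\qquad(1\le l\le L).
\]
Ticket $(s,n)$ has \emph{level} $l$ if $r_{l-1}<n\le r_l$. At step $k$ and for each level $l$, we \emph{admit} the $2^l$ most recent tickets of that level that have been drawn and not yet admitted, or all of them if there are fewer. Ties are broken by $n$. Let $\cT_k$ be the set of tickets admitted at step $k$. It depends only on $|B^2|,\dots,|B^{2k}|$.

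For $0\le s<k$, say that level $l$ is \emph{full} at $(s,k)$ if $\cT_k$ contains $2^l$ tickets of level $l$ drawn after step $s$. Level $0$ is always full. Let $l(s,k)$ be the highest full level. It is nonincreasing in $s$. Because recent tickets have priority, it depends only on the sizes at steps $s+1,\dots,k$, and its law depends only on $k-s$. Put
\[
c_0=1,\qquad c_d=e^{-d/(4T)}\,\E\,2^{-l(0,d)}\quad(d\ge1).
\]

\begin{lemma}\label{lem:queue}
We have $p\sum_{d=0}^Kc_d\le C\Theta^2$.
\end{lemma}

\begin{proof}
Let $1\le l\le L$. The number of tickets of level $l$ drawn in one step lies in $[0,r_l]$, and its mean is
\[
\beta_{r_l}-\beta_{r_{l-1}}\ge2^{l+2}-(2^{l+1}+1)\ge\tfrac32\,2^l.
\]
If level $l$ is not full at $(0,d)$, fewer than $2^ld$ such tickets were drawn in $d$ steps. By the Chernoff bound, this has probability at most $\exp(-2^ld/(12r_l))$. These probabilities sum over $d\ge1$ to at most $12r_l2^{-l}$. If $l(0,d)<L$, then level $l(0,d)+1$ is not full. Hence
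\[
\sum_dc_d\le1+4T2^{-L}+24\sum_{l=1}^Lr_l4^{-l}.
\]
The first term is $\beta_1^{-2}$. Since $2^L\ge\beta_p/8$ and $T\le2p/\beta_p$, the second is at most $64p/\beta_p^2\le64\sum_r\beta_r^{-2}$. Finally, $r\le r_l$ implies $\beta_r\le2^{l+3}$, so that
\[
\sum_{l=1}^Lr_l4^{-l}=\sum_{r=1}^p\ \sum_{l\ge1:\,r_l\ge r}4^{-l}\le C\sum_{r=1}^p\beta_r^{-2}.\qedhere
\]
\end{proof}

\subsection{Main descent argument}
For $\cT\subset\cT_k$, let $V_k(\cT)=V(\cA)$, where $\cA$ consists of all activations of the odd rounds $1,3,\dots,2k-1$ and of those provided by $\cT_1\cup\dots\cup\cT_{k-1}\cup\cT$. Put $V_0=V(\emptyset)$ and $V_k=V_k(\cT_k)$, so that $V_{k-1}\subset V_k(\cT)\subset V_k$. Let $q_k$ minimize $F$ on $V_k$, let $q_{-1}=0$, and define
\[
\cE_k=\E F(q_k)-F(y^\circ),\qquad\Delta_k=\cE_{k-1}-\cE_k\ge0,\qquad H_k=\E\|\Pi_{V_k}y^\circ\|^2\le R^2.
\]

\begin{lemma}\label{lem:descent}
For $1\le k\le K$,
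\[
\cE_{k-1}\le C(H_k-H_{k-1})^{1/2}\Big(p\sum_{s=0}^kc_{k-s}\,e^{-(k-s)/(4T)}\Delta_s\Big)^{1/2}+4pKR\eta.
\]
\end{lemma}

\begin{proof}
We condition on the sizes of the active sets of the even rounds, and mark the conditional versions of $\E$, $\cE_s$, $\Delta_s$ and $H_s$ with a prime. The sets $\cT_s$ are now fixed. The agents $I_t$ are independent, uniform, and independent of the odd rounds.

\emph{Choice of a subspace.} For $\cT\subset\cT_k$, put $f(\cT)=\E'\|\Pi_{V_k(\cT)}y^\circ\|^2$ and
\[
\gamma_t(\cT)=f(\cT\cup\{t\})-f(\cT\setminus\{t\})\ge0.
\]
Let $\cT$ contain each ticket of $\cT_k$ independently with probability $u$. The derivative in $u$ of the mean of $f(\cT)$ is the mean of $\sum_t\gamma_t(\cT)$, as in \citet{owen72}. Integrating over $u\in[0,1]$, we find a set $\cT$, depending only on the sizes, for which the numbers $\gamma_t=\gamma_t(\cT)$ satisfy
\begin{equation}\label{budget}
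\sum_{t\in\cT_k}\gamma_t\le f(\cT_k)-f(\emptyset)\le H'_k-H'_{k-1}.
\end{equation}
Let $V=V_k(\cT)$ and $z=y^\circ-\Pi_Vy^\circ$. We have $\nabla F(q_s)\perp V_s$ for $s\ge0$, and $b$, $q_{k-1}$ and all $x_i(0)$ belong to $V$. By convexity,
\begin{equation}\label{split}
\begin{aligned}
F(q_{k-1})-F(y^\circ)&\le-\inner{\nabla F(q_{k-1})}{y^\circ}\\
&=\inner{\nabla F(q_k)-\nabla F(q_{k-1})}{(\Pi_V-\Pi_{V_{k-1}})y^\circ}-\sum_i\inner z{x_i(q_{k-1})-x_i(0)}.
\end{aligned}
\end{equation}
By \eqref{bregman}, the first term has conditional mean at most $(4p\Delta'_k(H'_k-H'_{k-1}))^{1/2}$.

\emph{One interval and one ticket.} Let $J=\{s_1,\dots,s_2\}\subset\{0,\dots,k-1\}$, and put $g_i=x_i(q_{s_2})-x_i(q_{s_1-1})$. We claim that for every $t\in\cT_k$ drawn after step $s_2$,
\begin{equation}\label{oneticket}
\Big|\E'\sum_i\inner z{g_i}\Big|\le\Big(2p\,\gamma_t\,(1-\pi)^{k-s_2}\sum_{s\in J}\Delta'_s\Big)^{1/2}+4pR\eta.
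\end{equation}
If one of the spaces $V_k(\cdot)$ uses an activation of agent $i$ after step $s_2$, then $g_i$ is within $2\eta$ of that space. This follows from the definition of the nets and the Lipschitz continuity of $x_i(\cdot)$.

Let $\tilde g_i=0$ if $i$ is active in an odd round of steps $s_2+1,\dots,k$, and $\tilde g_i=g_i$ otherwise. Replacing $g_i$ by $\tilde g_i$ changes the left-hand side of \eqref{oneticket} by at most $2pR\eta$. Those rounds are independent of $g_i$, so \eqref{bregman} gives
\begin{equation}\label{energy}
\E'\sum_i\|\tilde g_i\|^2\le2(1-\pi)^{k-s_2}\sum_{s\in J}\Delta'_s.
\end{equation}

Define $z^+$ and $z^-$ like $z$, with $\cT\cup\{t\}$ and $\cT\setminus\{t\}$ in place of $\cT$. Then $z$ is one of these two vectors, according to whether $t\in\cT$. The two subspaces are nested, so $\E'\|z^--z^+\|^2=\gamma_t$. Put $\bar g=\frac1p\sum_i\tilde g_i$. The agent $I_t$ is independent of $z^-$ and of the $\tilde g_i$. Hence
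\begin{align*}
\E'\inner{z^-}{\bar g}&=\E'\inner{z^--z^+}{\tilde g_{I_t}}+\E'\inner{z^+}{\tilde g_{I_t}},\\
\E'\inner{z^+}{\bar g}&=\E'\inner{z^--z^+}{\tilde g_{I_t}-\bar g}+\E'\inner{z^+}{\tilde g_{I_t}}.
\end{align*}
Here $|\inner{z^+}{\tilde g_{I_t}}|\le2R\eta$, and $\E'\|\tilde g_{I_t}-\bar g\|^2\le\E'\|\tilde g_{I_t}\|^2=\frac1p\E'\sum_i\|\tilde g_i\|^2$. The Cauchy--Schwarz inequality and \eqref{energy} now give \eqref{oneticket}.

\emph{Summation over the scales.} Partition $\{0,\dots,k-1\}$ into the intervals
\[
J_{l,j}=\{s:l(s,k)=l,\ jT\le k-s<(j+1)T\}.
\]
At most $K$ of them are nonempty. For each level $l$ that occurs, let $t_l$ minimize $\gamma_t$ among the $2^l$ tickets of that level in $\cT_k$. It was drawn after every step in $\bigcup_jJ_{l,j}$, and $\sum_l2^l\gamma_{t_l}\le H'_k-H'_{k-1}$ by \eqref{budget}. Apply \eqref{oneticket} to $J_{l,j}$ and $t_l$, with $(1-\pi)^{jT}\le e^{-j}$. The conditional mean of the last sum in \eqref{split} is then, in absolute value, at most $4pKR\eta$ plus
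\begin{multline*}
\sum_{l,j}\big(2^l\gamma_{t_l}e^{-j/2}\big)^{1/2}\Big(2p\,2^{-l}e^{-j/2}\sum_{s\in J_{l,j}}\Delta'_s\Big)^{1/2}\\
\le C(H'_k-H'_{k-1})^{1/2}\Big(p\sum_{s=0}^{k-1}2^{-l(s,k)}e^{-(k-s)/(2T)}\Delta'_s\Big)^{1/2}.
\end{multline*}
Finally, $\Delta'_s$ depends only on the sizes up to step $s$, so it is independent of $l(s,k)$. Taking expectations and applying the Cauchy--Schwarz inequality again proves the lemma.
\end{proof}

The proof of Theorem~\ref{thm:upper} is completed in the Appendix.

\section{Application to the primal-dual block-coordinate algorithm}\label{sec:application}

Write $Ax=\sum_ix_i$. For \eqref{P}, with a doubly uniform sampling, scalar stepsizes and no separate smooth term, the algorithm of \citet{bilenne24} starts from $y^0=\sigma^0(Ax^0-b)$ and iterates
\begin{equation}\label{pd}
\begin{aligned}
x_i^{k+1}&=\argmin_x\Big\{G_i(x)+\inner{y^k}x+\frac{\lambda^k}2\|x-x_i^k\|^2\Big\}\quad\text{if $i$ is active},\\
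y^{k+1}&=y^k+\frac{\sigma^k}\pi A(x^{k+1}-x^k)+\sigma^{k+1}(Ax^{k+1}-b),
\end{aligned}
\end{equation}
the other blocks being unchanged. It is a $(K,1)$-method. Its accelerated stepsizes satisfy $S^k:=\sum_{s\le k}\sigma^s\sim\alpha k^2/4$, where $1/\alpha$ is the spectral radius of the matrix $(\Prob(i,j\in B)/\pi^3)_{i,j}$. The analysis in that paper bounds $\E\|x^k-x^*\|^2$, for large $k$, by a multiple of $(R^2+C_0)/(\alpha k^2)$, where $C_0$ depends on the starting point. The coefficient to compare with $\Theta$ is therefore $\alpha^{-1/2}$.

\begin{proposition}\label{prop:pd}
Let the sampling be doubly uniform, and let $\bar r=\E|B|^2/\E|B|\in[1,p]$.
\begin{enumerate}[(i)]
\item We have $1/\alpha=\bar rp^2/\beta_p^2$, and
\[
\frac16\min\Big(\bar r,\frac p{\bar r}\Big)\le\frac1{\alpha\Theta^2}\le\bar r.
\]
\item For any positive deterministic stepsizes and any $k$ with $3pS^k\ge1$, there is an instance satisfying Assumption~\ref{ass}, with $m=3$, on which \eqref{pd} started at $x^0=0$ has $\E\|x^k-x^*\|\ge R/\sqrt{12S^k}$.
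\end{enumerate}
\end{proposition}

\begin{proof}
(i) The matrix is nonnegative, and each row sums to $\E|B|^2/(p\pi^3)=\bar r/\pi^2$. This gives $\alpha$. The upper bound follows from $\Theta^2\ge p^2/\beta_p^2$. For real $r>0$ we have $\min(n,r)\ge n-n^2/(4r)$, so $\E\min(|B|,\bar r)\ge\frac34\beta_p$. By concavity and monotonicity, $\beta_r\ge\frac34\beta_p\min(1,r/\bar r)$. Hence $\Theta^2\le3p(p+\bar r^2)/\beta_p^2$, which gives the lower bound.

(ii) Let $c=(3pS^k)^{-1/2}$. Take unit vectors $u_i\in\R^3$ with first coordinate $c$ and sum $(pc,0,0)$. Let $G_i$ equal $\frac12\|\cdot\|^2$ on $\R u_i$ and $+\infty$ elsewhere, and let $b=(pc^2R,0,0)$. Then $x_i^*=cRu_i$ and $y^*=(R,0,0)$. The updates are affine. By induction, $\E x_i^s=t_su_i$ and $\E y^s=(v_s,0,0)$, where $t_0=0$ and
\begin{gather*}
\hat t_{s+1}=\frac{\lambda^st_s-cv_s}{\lambda^s+1},\qquad t_{s+1}=(1-\pi)t_s+\pi\hat t_{s+1},\\
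v_s=pc\Big(\sum_{j<s}\sigma^j(\hat t_{j+1}-cR)+\sigma^s(t_s-cR)\Big).
\end{gather*}
Suppose that $s\le k$ and that $|t_j|,|\hat t_j|\le cR/2$ for $j\le s$. Then $|v_s|\le\frac32pc^2RS^k=R/2$, and the bounds extend to $s+1$. So $\|\E x^k-x^*\|\ge\sqrt p\,cR/2=R/\sqrt{12S^k}$.
\end{proof}

With the accelerated stepsizes, the bound in (ii) is asymptotic to $\alpha^{-1/2}R/(\sqrt3k)$. The coefficient $\alpha^{-1/2}$ thus belongs to the algorithm, and not only to its analysis.

In the optimal transport experiments of \citet{bilenne24}, each agent is active independently with probability $1/p$, and empty rounds are discarded. Then $\bar r=2-1/p$ and $\alpha^{-1/2}\le\sqrt2\,\Theta$. By Theorem~\ref{thm:lower}, no method improves this coefficient by more than a constant factor. By (i), the possible improvement is of order $\sqrt{\bar r}$ whenever $\bar r\le\sqrt p$, and never of larger order than $\sqrt p$. Table~\ref{table} gives examples. In its third line $1\le\beta_r\le2$, and in its last line $\sqrt r\le\beta_r\le2\sqrt r$.

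\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Law of $|B|$ & Best coefficient $\Theta$ & $\alpha^{-1/2}$\\
\hline
Binomial$(p,1/p)$, conditioned to be positive & $p$ & $p$\\
Constant, equal to $r$ & $\sqrt p+p/r$ & $p/\sqrt r$\\
$p$ with probability $1/p$, and $1$ otherwise & $p$ & $p^{3/2}$\\
$\Prob(|B|\ge r)=r^{-1/2}$ for $r\in[p]$ & $\sqrt{p\ln p}$ & $p$\\
\hline
\end{tabular}
\medskip
\caption{Coefficients of $R/K$, up to absolute constants.}\label{table}
\end{table}

\appendix
\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:upper}}

\subsection{Lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Replacing $G_i$ by $c^2G_i(\cdot/c)$ multiplies $x^*$ and $y^*$ by $c$, preserves the modulus of strong convexity, and gives an equivalent oracle. We may therefore assume that $R=\|\bar y\|$. We use the instance \eqref{instance} with a uniformly random isometry $O$, where $m>\dim\cH$.

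Let $W\subset\cH$ be a fixed subspace and let $\zeta\perp W$ be a unit vector. Given $O|_W$, the vector $O\zeta$ is uniform on the unit sphere of $(OW)^\perp$. So, for any vector $z$ that is a function of $O|_W$,
\begin{equation}\label{sphere}
\E\big[\inner z{O\zeta}^2\,\big|\,O|_W\big]\le\frac{\|z\|^2}{m-\dim\cH}.
\end{equation}

By Lemma~\ref{lem:speed} and $T\le K$, the event $n_K\le50K=N/2$ has probability at least $1-8/49>5/6$. Fix active sets in this event, and fix the seed. The subspaces $W_{k,i}$ are then fixed. Consider the auxiliary run in which the calls of agent $i$ in round $k$ are answered by $G_i^{W_{k,i}}$. By \eqref{nested} and induction, each such call, its answer, and the vector $z$ of Lemma~\ref{lem:truncation} are functions of $O|_{W_{k,i}}$. By \eqref{sphere} and Markov's inequality, the event
\[
\|z\|\le M\quad\text{and}\quad\dist(O^\top z,W_{k,i})\ge\delta
\]
has probability at most $M^2\dim\cH/(\delta^2(m-\dim\cH))$. There are at most $pKQ$ calls. If this event occurs for none of them, Lemma~\ref{lem:truncation} shows that the true run coincides with the auxiliary run.

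Let $W$ be the subspace of the first $N/2$ sites. The output $\hat x$ of the auxiliary run is a function of $O|_W$. Put $u_i=\bar x_i-\Pi_W\bar x_i$ and $z_i=\hat x_i-O\Pi_W\bar x_i$. With the convention $0/0=0$,
\[
\|\hat x_i-x_i^*\|^2=\|z_i-Ou_i\|^2\ge\|u_i\|^2-\frac{\inner{z_i}{Ou_i}^2}{\|z_i\|^2}.
\]
By \eqref{sphere}, this is at least $\|u_i\|^2/2$ except with probability at most $2/(m-\dim\cH)$.

Choose $m$, independently of the method, so that all these exceptional probabilities sum to at most $1/12$. We have $\sum_i\|u_i\|^2=(p-1)N/2\ge pN/4$. With probability at least $3/4$, \eqref{ybar} then gives
\[
\|\hat x-x^*\|^2\ge\frac{pN}8\ge\frac{\Theta^2R^2}{4096N^2}.
\]
Since $N=100K$, this is the claim.
\end{proof}

\subsection{Upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The probability that some agent is missed in phase 1 or in phase 3 is at most $2pe^{-K/T}\le1/8$. We condition on the complementary event, which is independent of the active sets of phase 2.

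Define $\omega_0=1$ and $\omega_k=\omega_{k-1}+\min\{1,\omega_{k-1}/(8T)\}$. For $s\le k$, and with $k_0=\lceil16T\ln(8T)\rceil$, we have
\[
\omega_k^2\,e^{-(k-s)/(4T)}\le\omega_s^2,\qquad k-k_0\le\omega_k\le k+1.
\]
Let $\Sigma=\sum_{k=1}^K\omega_k\cE_{k-1}$. Multiply the inequality of Lemma~\ref{lem:descent} by $\omega_k$ and sum over $k$. The Cauchy--Schwarz inequality, $H_K\le R^2$, Lemma~\ref{lem:queue} and $\eta=R/K^3$ give
\[
\Sigma\le C\Theta R\Big(\sum_{s=0}^K\omega_s^2\Delta_s\Big)^{1/2}+8pR^2.
\]
Summation by parts, with $\omega_s^2-\omega_{s-1}^2\le2\omega_s$, gives
\[
\sum_{s=0}^K\omega_s^2\Delta_s\le\cE_{-1}+2\Sigma\le pR^2/2+2\Sigma.
\]
Since $p\le\Theta^2$, it follows that $\Sigma\le C\Theta^2R^2$. The hypothesis on $K$ ensures that $K\ge2k_0$, so $\sum_{k=1}^K\omega_k\ge K^2/8$. As $\cE_k$ is nonincreasing, $\cE_K\le C\Theta^2R^2/K^2$.

The subspace searched in phase 3 contains $V_K$, and the minimizer of $F$ on it is within $\eta$ of a point of the net. So $F(\hat y)\le F(q_K)+p\eta^2$. Finally $x_i^*=x_i(y^*)$, and the first inequality of \eqref{bregman}, applied to $F_0$, gives
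\[
\tfrac12\|\hat x-x^*\|^2\le F_0(\hat y)-F_0(y^*)\le F(\hat y)-F(y^\circ)+\frac{R^2}{2K^2}.
\]
The conditional mean of $\|\hat x-x^*\|^2$ is thus at most $C\Theta^2R^2/K^2$, and Markov's inequality completes the proof.
\end{proof}

\end{document}
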